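# Sensor Deception in Fully Instrumented Floor Plans: Foldings, Square Ice, and Formula Satisfiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast an adversary can plan an offline alteration of sensor readings that makes each of its intended tours look allowed, a problem that Rahmani, Ahadi, and Fu proved NP-hard. Consider a planar floor plan with an occupancy sensor in every room. If the intended tours take every turn of the area they use, a deceptive alteration must fold that area into the floor plan, and it suffices to try all $\Lambda$ foldings. For every efficiently constructible, regularly growing family with exponentially many foldings, we prove that time $\Lambda^{1-\varepsilon}$ is achievable for some $\varepsilon>0$ if and only if satisfiability of $N$-variable Boolean formulas is decidable in time $2^{(1-\delta)N}$ for some $\delta>0$. Both sides allow randomization and quasi-polynomial factors. For tours that roam an entire $n$-room gridworld, $\Lambda=(64/27)^{n+o(n)}$, where $64/27$ is the square of Lieb's square-ice constant. With beam sensors and unrestricted tours, the same equivalence holds for the gridworld at $16^n$. Finally, when the allowed and intended tours are given by automata with $O(n^\alpha)$ and $O(n^\beta)$ states, the gridworld problem with occupancy sensors is solvable in time $2^{O(n^\gamma\log n)}$, up to polynomial factors, where $\gamma=\min\{1,\frac12+\alpha+\beta\}$. Under the Satisfiability Hypothesis, this $\gamma$ is optimal.

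## 1 Introduction

A monitoring system can use its sensor history to check whether a visitor followed an allowed itinerary. Rahmani, Ahadi, and Fu [12] asked how cheaply an adversary can defeat this check by relabeling sensor events before its visit. They proved that this *minimum-cost sensor deception* problem (MCSD) is NP-hard, gave an integer linear program for it, and tested the program on a gridworld with occupancy sensors. They also described a baseline that tries every alteration, and left the improvement of the program to future work.

NP-hardness does not tell us how much improvement is possible. In this paper, we take up that question for environments in which every room, or every door, has its own sensor. The system can then follow the agent exactly, and a given alteration can be checked in polynomial time. All the difficulty lies in finding the alteration.

To see what must be searched, consider a corridor with rooms $0,1,2,3$, where room $3$ is a vault. If the sensor of room $3$ reports as the sensor of room $1$, then the tour $0,1,2,3,2$ is perceived as $0,1,2,1,2$. The attack has folded the corridor at room $2$. An agent that wants to roam freely can use only attacks of this kind, so a planner can enumerate the foldings.

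Our main result, Corollary 1, is that improving the exponent of this enumeration is equivalent to improving the exponent of exhaustive search for Boolean formula satisfiability, allowing randomization and quasi-polynomial factors. The equivalence is unconditional. It holds separately for each family of planar floor plans that meets the conditions of Definition 3, so a speedup for corridors would give a speedup for all these families. Its hardness direction needs only unit costs and a single intended tour. Our second result, Theorems 2 and 4, determines under the Satisfiability Hypothesis how the complexity in the gridworld grows with the sizes of the two automata.

Cygan *et al.* [6] proved lower bounds for graph homomorphism under the Exponential Time Hypothesis. Balun *et al.* [3] used that hypothesis and its strong form for opacity verification. Recent preprints refute both hypotheses by solving $k$-SAT in subexponential time (see [1, 11]), and we use neither. We follow Abboud *et al.* [2] in reducing from satisfiability of more expressive objects, for which we know of no exponential speedup. For small automata we use the Satisfiability Hypothesis of Stearns and Hunt [14], recently revisited in [11].

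Several of our tools are classical: pairwise independent hashing [13, 16], routing through intermediate nodes [15], planar separators [10], and gluing by reflection, as in [7]. Ginepro and Hull [8] earlier connected square ice to a different folding problem, the Miura-ori.

Section 2 defines the problems, and Section 3 proves the lower bounds. Sections 4 and 5 give the matching algorithms and the converse reduction. Section 6 computes the resulting bases for several environments.

## 2 Preliminaries and Problem Formulation

Logarithms are binary. We write $\mathrm{qp}(L)$ for a bound of the form $2^{(\log L)^{O(1)}}$; such bounds are closed under composition. Randomized algorithms err with probability at most $1/3$.

### 2.1 Modeling the environment

We use two special cases of the world graphs of [12].

**Definition 1 (Floor plan).** A *floor plan* is a connected simple planar graph $G$ with a set $V$ of $n\ge2$ *rooms* and an entrance $v_0\in V$. Its undirected edges are *doors*. Each door $uv$ gives two directed *edges*, $(u,v)$ and $(v,u)$, and $E$ is the set of these edges. The event set $Y$ and the observation function $\mathcal O$ are given by one of two layouts:

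1. In the *occupancy layout*, $Y=\{v^+,v^-: v\in V\}$ and $\mathcal O(u,v)=\{u^-,v^+\}$.
2. In the *beam layout*, $Y$ is the set of doors and $\mathcal O(u,v)=\{uv\}$.

A *walk* is a sequence of consecutive edges starting at $v_0$, and $\mathcal O$ extends to walks edge by edge. In both layouts, distinct edges leaving a room have distinct observations. An observation sequence therefore determines at most one walk. In particular, the sensors certify every itinerary, as required in [12].

The *hall* is a star whose center is the entrance. The *gridworld* has rooms $\{0,\dots,m-1\}^2$, doors between rooms at unit distance, and entrance $(0,0)$. Thus it has $n=m^2$ rooms. We call the directions $(1,0)$ and $(0,1)$ east and south.

### 2.2 Problem Description

The allowed walks are those accepted by an itinerary DFA $\mathcal I$ over $E$. The *deviation* is the set of walks accepted by a second DFA $\mathcal D$. Their state sets are $Q_{\mathcal I}$ and $Q_{\mathcal D}$.

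An *alteration* is a map $A:Y\to Y$. Its cost is $\sum_y c(y,A(y))$, where each $c(y,y')$ is $\infty$ or a nonnegative integer written in binary. With *unit costs*, $c(y,y)=0$ and every other value is $1$.

Let $\mathcal O_A(e)$ be the image of $\mathcal O(e)$ under $A$. It does not matter here whether images are sets or multisets, since merging the two events of an edge never gives a valid observation. If $\mathcal O_A(w)=\mathcal O(w')$ for walks $w,w'$, then $w$ is *perceived as* $w'$. An alteration is *deceptive* if every walk of the deviation is perceived as an allowed walk. An instance is *feasible* if it has a deceptive alteration.

> **Decision Problem: MCSD-DEC**
>
> **Input:** A floor plan with a layout, DFAs $\mathcal I$ and $\mathcal D$, costs $c$, and an integer budget $l$, of total length $L$.
>
> **Output:** Whether some deceptive alteration has cost at most $l$.

Feasibility is the special case with unit costs and $l=|Y|$.

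**Definition 2 (Roaming and folding).** Let $H$ be a connected subgraph of $G$ containing $v_0$ and at least one door. A *turn* of $H$ is a pair of edges $(u,v),(v,u')$ of $H$, where $u=u'$ is allowed. A deviation *roams* $H$ if its walks stay in $H$ and every turn of $H$ occurs consecutively in one of them.

A *folding* of $H$ is a map $f$ from the rooms of $H$ to $V$ that fixes $v_0$ and sends each door of $H$ to a door of $G$. The number of foldings is $\Phi(H,G)$.

For example, the deviation consisting of all walks that visit a vault roams $G$.

In the occupancy layout, a *consistent labeling* assigns a triple $(f(v),A(v^+),A(v^-))$ to each room $v$ of $H$ such that $f$ is a folding and

$$\{A(u^-),A(v^+)\}=\{f(u)^-,f(v)^+\}\quad\text{for every edge }(u,v)\text{ of }H.\tag{1}$$

**Lemma 1.** *In the occupancy layout, if the deviation roams $H$, then every deceptive alteration agrees on $H$ with a consistent labeling. Each folding occurs in at least one and at most four consistent labelings.*

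*Proof.* Let $A$ be deceptive. Every edge $e$ of $H$ lies on a deviation walk, so $\mathcal O_A(e)=\mathcal O(\varphi(e))$ for a unique edge $\varphi(e)$. Whenever $e$ enters $v$ and $e'$ leaves $v$ in $H$, they occur consecutively in a deviation walk. Hence the target of $\varphi(e)$ is the source of $\varphi(e')$. This room is therefore independent of $e$ and $e'$; call it $f(v)$. Then $\varphi(u,v)=(f(u),f(v))$, and $f(v_0)=v_0$ because perceived walks start at $v_0$.

Given a folding $f$, the choice $A(v^\pm)=f(v)^\pm$ satisfies (1). Moreover, (1) leaves at most two choices for each of $A(v_0^+)$ and $A(v_0^-)$. It also determines the two values at a room from those at any neighbor in $H$. Since $H$ is connected, there are at most four labelings. ∎

We can now specify the classes covered by our main result.

**Definition 3 (Standard class).** A *standard class*, with *search sizes* $\Lambda_i$ for $i\ge2$, is one of the following.

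- **Occupancy.** Fix pairs $(G_i,H_i)$ as in Definition 2, computable in time polynomial in $i$, where $G_i$ has $n_i\ge i$ rooms. Put $\Lambda_i=\Phi(H_i,G_i)$, and require
$$\log\Lambda_i=\Omega(n_i),\qquad \log\Lambda_{i+1}=O(\log\Lambda_i).$$
The class consists of the occupancy instances on $G_i$ whose deviation roams $H_i$, for all $i$.
- **Beam hall.** The class consists of all beam instances on halls. A hall with $i$ doors has $\Lambda_i=i^i$.
- **Beam grid.** The class consists of all beam instances on gridworlds. The $i\times i$ gridworld has $\Lambda_i=16^{i^2}$.

The two growth conditions also hold for the beam classes. We write $\Lambda$ for the search size of the instance at hand.

## 3 Hardness of MCSD

Our first reduction is from the following problem.

> **Decision Problem: FORMULA-SAT**
>
> **Input:** A formula of size $s$ over $\wedge,\vee,\neg$ and constants, with $N\le s$ variables.
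>
> **Output:** Whether the formula is satisfiable.

A *look-alike* of a nonempty closed walk $w$ is a closed walk as which $w$ is perceived under some alteration. The next lemma shows that any large set of look-alikes can represent truth assignments, whatever its structure.

**Lemma 2.** *Given a floor plan with either layout, a nonempty closed walk $w$, and a formula $F$ with $N$ variables, one can construct in randomized polynomial time an instance whose deviation is $\{w^r\}$, for some $r\ge1$, such that:*

1. *if $F$ is unsatisfiable, the instance is infeasible;*
2. *if $F$ is satisfiable and $w$ has at least $2^{N+2}$ look-alikes, the instance is feasible with probability at least $3/4$.*

*Proof.* The idea is to hash the perceived tour to an assignment. Because the alteration is fixed in advance, repeating the tour lets the itinerary read that assignment many times.

Formally, let $T=|w|$. Choose independent uniform vectors $z_{t,e}\in\mathbb F_2^N$ for $1\le t\le T$ and $e\in E$, and put

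$$h(e_1\cdots e_T)=\sum_{t=1}^T z_{t,e_t}.$$

Push the negations of $F$ to its leaves, and let $r$ be the number of leaves. Evaluate $F$ from left to right, skipping the second operand of a gate whenever the first decides it. The current leaf and its value then determine the next leaf or the final verdict. At most $r$ leaves are read.

The DFA $\mathcal I$ reads its input in rounds of $T$ edges. It stores the current leaf, the position within the round, and one bit. In that bit it accumulates the coordinate of $h$ needed by the leaf, if any. At the end of the round, it rejects unless the last edge enters $v_0$. Otherwise it moves to the next leaf or to the verdict. Verdicts are absorbing. Thus $\mathcal I$ has $O(rT)$ states, as does a DFA for $\{w^r\}$. For every closed walk $w'$ of length $T$,

$$\mathcal I\text{ accepts }(w')^r\iff F(h(w'))=1.\tag{2}$$

Suppose $A$ is deceptive. The first round of the perceived walk is a closed walk $w'$ with $\mathcal O(w')=\mathcal O_A(w)$. Since observations determine walks, the entire perceived walk is $(w')^r$. By (2), $F$ is satisfiable.

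Conversely, fix a satisfying assignment $a$. Two distinct look-alikes differ at some position, so each of their hash sums contains a vector absent from the other. Their hashes are therefore uniform and independent. The number of look-alikes with hash $a$ has mean $\mu\ge4$ and variance at most $\mu$. By Chebyshev's inequality, it is zero with probability at most $1/4$. By (2), an alteration producing such a look-alike is deceptive. ∎

We need one fact about the gridworld. Its adjacency matrix has largest eigenvalue $4\cos\frac{\pi}{m+1}$. The corresponding unit eigenvector has entry $\frac{2}{m+1}\sin^2\frac{\pi}{m+1}$ at the entrance. For even $T=O(n)$, the spectral decomposition therefore gives

$$\#\{\text{closed walks of length }T\}=\Omega(4^T/m^6).\tag{3}$$

**Lemma 3.** *Every standard class has closed walks $w_i$, computable in time polynomial in $i$, with at least $\Lambda_i^{1-o(1)}$ look-alikes. Every instance on the $i$th floor plan with deviation $\{w_i^r\}$, $r\ge1$, belongs to the class.*

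*Proof.* For an occupancy class, take a closed walk in $H_i$ through each turn of $H_i$, and concatenate these walks. The result roams $H_i$ and visits all its rooms. The alterations $A(v^\pm)=f(v)^\pm$ therefore give distinct look-alikes for distinct foldings $f$.

In the beam hall, visit each side room once and return. Each of the $i^i$ alterations gives a different look-alike.

In the beam grid, color the square faces like a chessboard, with the face at the entrance black. The boundaries of the black faces share no doors, and their union is connected with even degrees. Let $w_i$ be an Euler tour of this union. Its length $T$ is even and at least $2(i-1)^2$. Since it repeats no door, every closed walk of length $T$ is a look-alike. Now apply (3). ∎

**Theorem 1.** *Fix a standard class. Suppose feasibility of its instances with a single deviation walk can be decided in randomized time $\Lambda^{1-\varepsilon}\mathrm{qp}(L)$ for some $\varepsilon>0$. Then FORMULA-SAT can be solved in randomized time $2^{(1-\delta)N}\mathrm{qp}(s)$ for some $\delta>0$.*

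*Proof.* Assume $\varepsilon<1$. Put $\lambda_i=\log\Lambda_i$, and fix $K$ with $\lambda_{i+1}\le K\lambda_i$ for all large $i$. Given a formula with sufficiently many variables $N$, let $i$ be the largest index with $\lambda_i\le N$. Then $i=O(N)$ and $\lambda_i>N/K$. Put $k=\lceil(1-\varepsilon/2)\lambda_i\rceil\le N$. By Lemma 3, $w_i$ has at least $2^{k+2}$ look-alikes.

For each assignment to the last $N-k$ variables, apply Lemma 2 to $w_i$ and the remaining formula. Run the assumed algorithm on the result, with its error reduced to $2^{-2N}$ by repetition. The total time is

$$2^{N-k+(1-\varepsilon)\lambda_i}\,\mathrm{qp}(s)\le 2^{(1-\varepsilon/(2K))N}\,\mathrm{qp}(s).$$

We need not compute $\lambda_i$. Instead, try all $O(N^2)$ possible pairs $(i,k)$, stop each attempt at this time bound, and answer Yes if any call reports feasibility. With probability $1-o(1)$, no call errs. An unsatisfiable formula yields only infeasible instances. A satisfiable formula yields a feasible one for the correct pair with probability at least $3/4$. ∎

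This reduction uses large automata. To see how much their size matters, we use the following hypothesis [11, 14].

**Assumption 1 (Satisfiability Hypothesis).** For no $\varepsilon>0$ can satisfiability of CNF formulas of bit length $s$ be decided in deterministic time $O(2^{s^{1-\varepsilon}})$.

Only the next theorem uses this assumption. It places no roaming restriction on the deviation.

**Theorem 2.** *There is a constant $C$ with the following property. Fix rational $\alpha,\beta\ge0$, put $\gamma=\min\{1,\frac12+\alpha+\beta\}$, and let $\varepsilon>0$. Under Assumption 1, no deterministic algorithm decides feasibility in time $2^{O(n^{\gamma-\varepsilon})}\mathrm{poly}(L)$ for occupancy gridworlds with $|Q_{\mathcal I}|\le Cn^\alpha$ and $|Q_{\mathcal D}|\le Cn^\beta$.*

*Proof.* We reduce from CNF satisfiability. The idea is to give each clause a route through its variables. Many routes share a street, so each segment receives a two-part label. The itinerary remembers one part, and the deviation remembers the other.

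Let the formula have length $s$ and no empty clause. Replace the occurrences of each repeated variable by separate copies, tied together by a cycle of implications. There are now at most $s$ variables, each occurring at most three times. Put

$$p=\lceil n^\alpha\rceil,\quad q=\lceil n^\beta\rceil,\quad M=\lfloor m/8\rfloor,\quad k=\min\{pq,\lfloor M/100\rfloor\}.$$

Since $kM=\Theta(n^\gamma)$, we can choose $n=m^2=O(s^{1/\gamma})$ with $M\ge100$ and $kM\ge s$.

*(a) Routes.* The *streets* are the rows and columns with indices $0,8,\dots,8(M-1)$. Denote their crossings by $[a,b]$, where $0\le a,b<M$ number the row and the column. Place the variables on distinct crossings with $(a-b)\bmod M<k$. Each street then contains at most $k$ variables.

For every literal occurrence, create a *stop* at its variable's crossing. Stops at one crossing receive distinct numbers from $\{1,2,3\}$. Join consecutive literals of a clause, at $[a,b]$ and $[a',b']$, by four directed *legs*:

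$$[a,b]\to[a,b'']\to[a'',b'']\to[a'',b']\to[a',b'].$$

The three intermediate crossings must be distinct and previously unused. Each receives one stop, numbered $1$, with no literal. Each clause thus has a *route* of stops joined by legs.

We choose the middle streets $b''$ and $a''$ greedily. Call a street *busy* once it has been chosen $12k$ times, and never choose a busy street. There are at most $3kM$ pairs to join, so at most $M/4$ streets of each direction are busy. Every street carries at most $3k$ first or last legs, and hence at most $15k$ legs in all. Each intermediate stop on a street is an end of a leg on that street. Thus at most $31k$ of its crossings are used.

First choose a non-busy $b''\ne b'$ with $[a,b'']$ unused. Then choose a non-busy $a''\ne a$ with $[a'',b'']$ and $[a'',b']$ unused. Each choice excludes at most $M/4+62k+1<M$ values, so it is possible.

Finally, give each leg a label $(\sigma,\tau)\in\{1,\dots,15p\}\times\{1,\dots,q\}$, with distinct labels on the same street.

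*(b) Commands.* A *command* consists of eight steps starting at a crossing $z$. A *move* goes straight to an adjacent crossing. An *inspection* begins east, south, north, west, and so visits the *alcove* $z+(1,1)$. It then twice takes one step, east or south, and returns. These two choices encode the number of a stop at $z$. Only the second and third steps of an inspection leave the streets.

We also use a calibration walk $W$. It is an Euler tour from $v_0$ of all directed street edges, followed by its first edge again. Its length is odd. A DFA of constant size recognizes $W$ among walks: it stores the previous direction, which together with the source of the next edge identifies the previous edge.

*(c) Deviation.* The deviation consists of $W$ and the following command sequences. The agent makes any moves and then inspects the first stop of a route. After inspecting a stop that has an outgoing leg, it moves only along that leg's street. Its next inspection must be at a stop whose incoming leg lies on that street and has the same $\tau$. The sequence ends when it inspects the last stop of a route.

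The DFA needs to store only $\tau$, whether the street is a row or a column, and a constant amount of additional information, including the directions read in the current command. The current crossing is given by the edge being read. Hence $O(q)$ states suffice.

*(d) Itinerary.* The only allowed walk of odd length is $W$. A walk of even length is read in blocks of eight steps. A block that agrees with an inspection of a stop, except possibly in its second and third steps, counts as an inspection of that stop. Other blocks are ignored. An inspection reads the variable at its crossing as true exactly when its second step enters the alcove. The walk is allowed if and only if at least one of the following holds:

- some inspection reads a value that satisfies the literal of its stop;
- for two successive inspections, the outgoing leg of the first and the incoming leg of the second have different values of $\sigma$, where a missing leg has value $0$.

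This requires $O(p)$ states.

The construction takes polynomial time. We show that the formula is satisfiable if and only if the instance is feasible.

($\Rightarrow$) Fix a satisfying assignment. For every false variable, with crossing $z$ and alcove $x$, set $A(x^\pm)=z^\pm$. Leave all other events unchanged. Every deviation walk is then perceived as a walk, street edges are unchanged, and inspections read the assignment. In particular, $W$ is perceived as $W$.

Consider a command sequence in the deviation. If it has a mismatch in $\sigma$, its perceived walk is allowed. Otherwise, successive inspections agree on the street and on both parts of the label, so they are joined by a leg. They therefore follow one complete route. That route contains a true literal, so again the perceived walk is allowed.

($\Leftarrow$) Let $A$ be deceptive. Alterations preserve length, so $W$ must be perceived as $W$. Hence $\mathcal O_A(e)=\mathcal O(e)$ for every street edge $e$. Set a variable to true exactly when the same equality holds for the edge by which inspections enter its alcove.

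For each clause, consider a deviation walk that inspects the stops of its route in order. Its perceived walk inspects the same stops, reads this assignment, and has no mismatch. Since it is allowed, the clause has a true literal.

An algorithm with the stated running time would thus decide CNF satisfiability in time $2^{O(s^{1-\varepsilon/\gamma})}\mathrm{poly}(s)$, contradicting Assumption 1. ∎

## 4 Sensor Alteration Verification

For the converse reduction, we express verification by a small formula. We specialize the product construction of [12].

A *monitor state* is an element of $(Q_{\mathcal I}\times V)\cup\{\bot\}$. Suppose the monitor is in state $(q,u)$ and receives an observation. If an edge $e$ leaving $u$ has that observation, the monitor follows $e$ in both $\mathcal I$ and $G$. Otherwise it enters the absorbing state $\bot$.

A *configuration* consists of the agent's room, a state of $\mathcal D$, and a monitor state. Initially both rooms are $v_0$ and both DFAs are in their initial states. Taking an edge $e$ updates the first two components by $e$ and the third by $\mathcal O_A(e)$. A configuration is *bad* if $\mathcal D$ accepts and the monitor state is $\bot$ or has a rejecting state of $\mathcal I$.

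As in [12], we describe an alteration by bits $u_{y,y'}$, where $u_{y,y'}=1$ means $A(y)=y'$.

**Lemma 4.** *An alteration is deceptive if and only if no bad configuration is reachable, and this can be tested in polynomial time. Moreover, one can construct in time $\mathrm{qp}(L)$ a formula $\Psi(u)$ that is true exactly when $u$ describes a deceptive alteration of cost at most $l$.*

*Proof.* Along any walk, the monitor tracks the perceived walk if there is one, and enters $\bot$ otherwise. This proves the characterization. There are polynomially many configurations.

The presence of each transition between configurations is a polynomial-size disjunction of conjunctions of at most two bits of $u$. Repeated squaring decides reachability by a circuit of fan-in two and depth $O(\log^2L)$. The same depth suffices to check that $u$ describes a function, to exclude infinite costs, and to sum the remaining costs and compare the sum with $l$. Unfolding the circuit gives a formula of size $2^{O(\log^2L)}$. ∎

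## 5 Planning sensor alteration attacks

We now show that about $\log\Lambda$ bits suffice to describe an optimal attack. A *decoder* is a list of formulas $u_{y,y'}(x)$ in a common set of variables $x$. Its *candidates* are the alterations described by its outputs.

We use the following separator theorem of Lipton and Tarjan [10]. Given a planar graph with at most $n$ vertices and a number $r\ge1$, one can find in polynomial time $O(n/\sqrt r)$ vertices whose removal leaves components with at most $r$ vertices each.

**Lemma 5.** *For an instance of a fixed standard class, one can construct $\Lambda^{o(1)}$ decoders in time $\Lambda^{o(1)}\mathrm{poly}(L)$. Each has size $\mathrm{qp}(n)$ and at most $(1+o(1))\log\Lambda$ variables. If the instance is feasible, their candidates include a minimum-cost deceptive alteration.*

*Proof.* Graph search in the product of $G$ and $\mathcal D$ finds the doors used by the deviation. An event that occurs on no deviation walk can be given its cheapest value. Note that $\mathrm{qp}(n)$ and $2^{o(n)}$ are both $\Lambda^{o(1)}$.

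*Occupancy.* The used doors form $H$. By Lemma 1, it suffices to generate all consistent labelings. Apply the separator theorem to $H$ with $r=\lceil\log^4n\rceil$, obtaining a set $Z$ of $O(n/\log^2n)$ rooms. Group the components of $H-Z$ into $O(1+n/r)$ pieces of at most $2r$ rooms each.

A room has at most $4n^3$ possible labels, so $Z$ has $2^{O(n/\log n)}$ labelings. Consider each one that satisfies the consistency conditions inside $Z$. For every piece $P$, list the set $S_P$ of labelings of $P$ that, together with this labeling of $Z$, satisfy all conditions involving a room of $P$. This takes time $\mathrm{qp}(n)$. Discard the labeling of $Z$ if some $S_P$ is empty.

No door of $H$ joins two pieces. The consistent labelings extending the labeling of $Z$ are therefore exactly the elements of $\prod_PS_P$. Lemma 1 gives $\prod_P|S_P|\le4\Lambda$. Index $S_P$ surjectively by $\lceil\log|S_P|\rceil$ bits. The total number of bits is at most

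$$\log\Lambda+O(1+n/r)=(1+o(1))\log\Lambda.$$

Each output $u_{y,y'}$ depends on the bits of at most one piece, of which there are $O(\log^5n)$. Its truth table thus gives a formula of size $\mathrm{qp}(n)$.

*Beam hall.* Encode each of the $i$ values of $A$ by $\lceil\log i\rceil$ bits.

*Beam grid.* For each used door $d$, find a shortest prefix of a deviation walk that ends by crossing $d$. Let its length be $t(d)$. If $t(d)>1$, let $\pi(d)$ be the preceding door on this prefix. Since $t(\pi(d))<t(d)$, the map $\pi$ defines a forest.

Under a deceptive $A$, consider the perceived room just before this crossing. It is $v_0$ if $t(d)=1$. Otherwise it is the end of the door $A(\pi(d))$ whose coordinate sum has the parity of $t(d)-1$. In either case, $A(d)$ is one of the at most four doors of that room. Two bits per used door therefore determine $A$, for a total of at most $4n=\log\Lambda$ bits.

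To decode $A(d)$, compose the maps from doors to doors selected by these bits along its chain of ancestors. A balanced composition has circuit depth $O(\log^2n)$, and so gives formulas of size $\mathrm{qp}(n)$. ∎

**Theorem 3.** *On every standard class, MCSD-DEC is solvable in deterministic time $\Lambda^{1+o(1)}\mathrm{poly}(L)$. If FORMULA-SAT is solvable in randomized time $2^{(1-\delta)N}\mathrm{qp}(s)$, where $0<\delta<1$, then MCSD-DEC on the class is solvable in randomized time $\Lambda^{1-\delta/2}\mathrm{qp}(L)$.*

*Proof.* For the first claim, evaluate each decoder of Lemma 5 on all inputs. Test each candidate's cost, and test deception by Lemma 4.

For the second, substitute each decoder into $\Psi$. This gives $\Lambda^{o(1)}$ formulas of size $\mathrm{qp}(L)$, each with at most $(1+o(1))\log\Lambda$ variables. The answer is Yes exactly when one of them is satisfiable. Apply the assumed algorithm to each, repeating it $O(\log\Lambda)$ times to control the error. The total time is $\Lambda^{1-\delta+o(1)}\mathrm{qp}(L)$. ∎

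Combining the two directions gives our main result.

**Corollary 1.** *For each standard class, the following are equivalent for randomized algorithms.*

1. *For some $\varepsilon>0$, MCSD-DEC on the class is solvable in time $\Lambda^{1-\varepsilon}\mathrm{qp}(L)$.*
2. *For some $\varepsilon>0$, feasibility of its instances with a single deviation walk is decidable in time $\Lambda^{1-\varepsilon}\mathrm{qp}(L)$.*
3. *For some $\delta>0$, FORMULA-SAT is solvable in time $2^{(1-\delta)N}\mathrm{qp}(s)$.*

*Proof.* Statement 2 is a special case of Statement 1. Theorem 1 shows that 2 implies 3, and Theorem 3 shows that 3 implies 1. ∎

It remains to match Theorem 2. For this, we group the reachability variables of the integer program in [12] by the agent's room.

**Theorem 4.** *On occupancy gridworlds, with arbitrary deviations and costs, MCSD-DEC is solvable in deterministic time*

$$2^{O(\sqrt n\,(\log n+|Q_{\mathcal I}||Q_{\mathcal D}|))}\,\mathrm{poly}(L).$$

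*If $|Q_{\mathcal I}|=O(n^\alpha)$ and $|Q_{\mathcal D}|=O(n^\beta)$, it is solvable in time $2^{O(n^\gamma\log n)}\mathrm{poly}(L)$, where $\gamma=\min\{1,\frac12+\alpha+\beta\}$.*

*Proof.* Label each room $v$ by $A(v^+)$, $A(v^-)$, and a set $R_v$ of configurations in which the agent is at $v$. Require that $R_v$ contain no bad configuration and that its monitor states mention at most five rooms. Each room then has at most

$$J=(2n)^2\,n^5\,2^{|Q_{\mathcal D}|(5|Q_{\mathcal I}|+1)}$$

labels. Require also that $R_{v_0}$ contain the initial configuration, and that each edge $(u,v)$ take every configuration of $R_u$ into $R_v$. The last condition involves only the labels of $u$ and $v$.

Under these conditions, the sets contain all reachable configurations, so $A$ is deceptive by Lemma 4. Conversely, for a deceptive $A$, the sets of reachable configurations satisfy the conditions. Indeed, after an edge $e$, the perceived room, if any, is determined by $\mathcal O_A(e)$. At most four edges enter $v$, and the initial configuration accounts for at most one more room.

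Sweep the grid row by row. For each labeling of the last $m$ rooms, keep the least cost of a compatible labeling of all rooms swept so far. This finds the optimum in time $J^{O(m)}\mathrm{poly}(L)$.

The second claim follows when $\alpha+\beta\le\frac12$. Otherwise $\gamma=1$, and we test all $(2n)^{2n}$ alterations. ∎

## 6 Case Study

We compute the search size for several environments, beginning with the fully instrumented version of the gridworld in [12].

Let $h_b$ be the number of integer-valued functions on the $b\times b$ grid that vanish at $(0,0)$ and differ by exactly $1$ across each door. Reduction modulo $3$ is the classical bijection between these functions and the proper $3$-colorings with a fixed color at $(0,0)$. Lieb's square-ice theorem [9], with free boundary conditions [4], states that

$$\lim_{b\to\infty}h_b^{1/b^2}=(4/3)^{3/2}.\tag{4}$$

**Lemma 6.** *The $n$-room gridworld $G$ has $\Phi(G,G)=(64/27)^{n+o(n)}$.*

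*Proof.* In the coordinates $x+y$ and $x-y$, a unit step of $\mathbb Z^2$ changes each coordinate by $\pm1$, and all four sign combinations occur. The $b\times b$ grid therefore has exactly $h_b^2$ homomorphisms into $\mathbb Z^2$ that fix the origin. Hence $\Phi(G,G)\le h_m^2$, and (4) gives the upper bound.

For the lower bound, fix $b\ge2$. These homomorphisms have at most $4^{4b}$ restrictions to the boundary of the $b\times b$ grid. Some set $S$ of at least $h_b^2/4^{4b}$ of them therefore agrees on the boundary. Their images lie in $[-2b,2b]^2$.

Tile the nonnegative quadrant by $b\times b$ tiles, with neighboring tiles being mirror images across a shared side. Choose a member of $S$ independently for each tile. The choices agree on shared rooms, so they define a homomorphism $g$ into $[-2b,2b]^2$ with $g(0,0)=(0,0)$. Put

$$\tilde f(x,y)=\bigl(\min(x,2b),\min(y,2b)\bigr)+g\bigl(\max(x-2b,0),\max(y-2b,0)\bigr).$$

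Across each door, exactly one summand changes, and it changes by a unit step. Thus $\tilde f$ is a homomorphism fixing the origin. Taking absolute values of both coordinates gives a homomorphism $f$ into $[0,4b]^2$. For $m>4b$, its restriction to $G$ is a folding.

Where $x,y\ge2b$, taking absolute values changes nothing. The folding therefore determines the choices in $\lfloor(m-1-2b)/(b-1)\rfloor^2$ tiles, and

$$\liminf_{m\to\infty}\frac{\log\Phi(G,G)}{n}\ge\frac{2\log h_b-8b}{(b-1)^2}.$$

By (4), the right side tends to $\log(64/27)$ as $b\to\infty$. ∎

Three other counts are immediate. A folding of a corridor entered at one end is a nonnegative walk of $n-1$ steps, so there are $\binom{n-1}{\lfloor(n-1)/2\rfloor}$ foldings. A hall has $(n-1)^{n-1}$ foldings. Finally, let $H$ be the serpentine path through all rooms of the gridworld, starting at the entrance. Its foldings are the walks of length $n-1$. There are at most $4^{n-1}$ of these, and at least $4^{n-o(n)}$ by (3).

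All these families satisfy Definition 3, which gives the following table.

| Floor plan | Layout | Deviation | Search size $\Lambda$ |
|---|---|---|---|
| Corridor | Occupancy | Roams the corridor | $2^{n+o(n)}$ |
| Gridworld | Occupancy | Roams the gridworld | $(64/27)^{n+o(n)}$ |
| Gridworld | Occupancy | Roams the serpentine path | $4^{n+o(n)}$ |
| Gridworld | Beam | Arbitrary | $16^n$ |
| Hall | Occupancy | Roams the hall | $(n-1)^{n-1}$ |
| Hall | Beam | Arbitrary | $(n-1)^{n-1}$ |

In each row, time $\Lambda^{1+o(1)}\mathrm{poly}(L)$ suffices. In the sense of Corollary 1, a constant-factor improvement of the exponent in one row is equivalent to such an improvement in every row, and for FORMULA-SAT. In the last row, $\Lambda=|Y|^{|Y|}$ is the number of all alterations. Thus even the number of alterations tried by the baseline in [12] is a barrier for general algorithms.

## 7 Conclusion

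For the standard classes, we showed that an exponential improvement over enumeration is possible exactly when one is possible for formula satisfiability, allowing randomization and quasi-polynomial factors. This applies to any planning method, including integer programming. For occupancy gridworlds, we also identified where planning does become easier. It is subexponential when $|Q_{\mathcal I}||Q_{\mathcal D}|=o(\sqrt n)$, and under the Satisfiability Hypothesis the exponent $\gamma$ is optimal however the memory is divided between the two automata.

We have not determined the base for occupancy gridworlds when the deviation roams no subgraph. The barrier at $4^n$ applies to the unrestricted problem, but without roaming an alteration that exchanges activations and deactivations need not induce a folding. Another open direction is to find the bases for other tilings. For hexagonal rooms, the known folding entropy of the triangular lattice [5] suggests an answer.

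## References

1. A refutation of #ETH via ring CSPs, and its algorithmic consequences. arXiv:2612.34699 (2026)
2. Abboud, A., Hansen, T.D., Vassilevska Williams, V., Williams, R.: Simulating branching programs with edit distance and friends, or: a polylog shaved is a lower bound made. In: Proc. STOC (2016)
3. Balun, J., Masopust, T., Osička, P.: Speed me up if you can: Conditional lower bounds on opacity verification. In: Proc. MFCS (2023)
4. Brascamp, H.J., Kunz, H., Wu, F.Y.: Some rigorous results for the vertex model in statistical mechanics. Journal of Mathematical Physics **14** (1973)
5. Di Francesco, P., Guitter, E.: Entropy of folding of the triangular lattice. Europhysics Letters **26** (1994)
6. Cygan, M., Fomin, F.V., Golovnev, A., Kulikov, A.S., Mihajlin, I., Pachocki, J., Socała, A.: Tight lower bounds on graph embedding problems. Journal of the ACM **64**(3) (2017)
7. Friedland, S.: On the entropy of $\mathbb Z^d$ subshifts of finite type. Linear Algebra and its Applications **252** (1997)
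8. Ginepro, J., Hull, T.C.: Counting Miura-ori foldings. Journal of Integer Sequences **17** (2014)
9. Lieb, E.H.: Residual entropy of square ice. Physical Review **162** (1967)
10. Lipton, R.J., Tarjan, R.E.: Applications of a planar separator theorem. SIAM Journal on Computing **9**(3) (1980)
11. MIT Hardness Group, Brunner, J., Demaine, E.D., Frei, F., Gomez, T., Hecher, M., Li, J., Lynch, J.: ETH is dead, long live SH. arXiv:2611.02650 (2026)
12. Rahmani, H., Ahadi, A., Fu, J.: Optimal sensor deception to deviate from an allowed itinerary. arXiv:2308.00911 (2023)
13. Sipser, M.: A complexity theoretic approach to randomness. In: Proc. STOC (1983)
14. Stearns, R.E., Hunt III, H.B.: Power indices and easier hard problems. Mathematical Systems Theory **23** (1990)
15. Valiant, L.G., Brebner, G.J.: Universal schemes for parallel communication. In: Proc. STOC (1981)
16. Valiant, L.G., Vazirani, V.V.: NP is as easy as detecting unique solutions. Theoretical Computer Science **47** (1986)
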